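# When Spectral Clustering Corrects False Connections: A Dimension Criterion for Elastic Net Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for self-expressive subspace clustering usually show that the affinity has no connections between different subspaces. When the subspaces intersect and the dataset is large, such connections are unavoidable, and success depends on whether spectral clustering corrects them. This paper determines when it does for elastic net subspace clustering. The answer depends only on the dimensions of the subspaces and of their intersections. For subspaces of equal dimension, the spectral embedding converges to one point per subspace if and only if every intersection has codimension at least two. For unequal dimensions, the threshold is an explicit inequality, and we prove both directions up to a boundary case. The results allow dependent subspaces, nonuniform data and small adversarial noise. We also exhibit three planes that every proper mixture of the $\ell_1$ and $\ell_2$ penalties clusters exactly, although each penalty alone fails. The proofs start from an identity that bounds the oracle region of the elastic net from both sides.

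## 1. Introduction

Images of an object under changing light, and trajectories of points on a rigid body, lie near low-dimensional subspaces. Data from several objects therefore lie near a union of subspaces, and *subspace clustering* asks which points belong together. The subspaces often intersect, for instance when two bodies share a joint.

**Prior Work.** Self-expressive methods write each column of $X=[x_1,\dots,x_N]$ in terms of the others, and apply spectral clustering to the absolute coefficients. Elastic net subspace clustering (EnSC), in the form studied by You, Li, Robinson and Vidal [1], computes
$$c_j=\arg\min_{c}\ \lambda\|c\|_1+\frac{1-\lambda}{2}\|c\|_2^2+\frac\gamma2\|x_j-Xc\|_2^2,\tag{1}$$
with the $j$-th entry of $c$ fixed at zero. The case $\lambda=1$ is sparse subspace clustering (SSC) [2], and $\lambda=0$ is least squares regression (LSR) [3].

The theory in [1–5] gives conditions under which the coefficients are *subspace preserving*, meaning that they never link different subspaces. This property is not sufficient for correct clustering, because a subspace may split into several components [6]. A merging step can repair such splits [7].

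Nor does the property appear to be necessary. In the experiments of [4], spectral clustering succeeds on subspaces with large intersections. A footnote in [1] suggests that stronger connections within clusters help the spectral step overcome wrong ones, and the experiments there favor EnSC over SSC. The theorems of [1] do not address the spectral step. Analyses that tolerate false connections have concerned graphs built from inner products, distances or local covariances [8–11].

**Paper Contributions.** We analyze EnSC together with its spectral step, for fixed subspaces and large $N$.

1. We bound the oracle region of [1] from inside and outside. This gives a spectral gap that survives the presence of intersections.
2. We obtain a criterion for correct clustering. Let $d_{\min}$ be the smallest subspace dimension. For two subspaces meeting in dimension $t\ge1$, let $d$ be the larger of their dimensions. The error tends to zero if every such pair satisfies
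$$\frac{d-t}{d+1}>\frac{2}{d_{\min}+1}\qquad\text{or}\qquad d=d_{\min}=t+2 .$$
3. We prove a converse when no subspace contains another. If one pair strictly reverses the inequality, two clusters cannot be separated in the spectral embedding.
4. We show that, with exact self-expression, the bound for two subspaces of equal dimension does not depend on their principal angles.
5. We give a random model on which every fixed $\lambda\in(0,1)$ succeeds, while $\lambda=0$ and $\lambda=1$ fail.

## 2. Elastic Net: Geometry of the Oracle Region

All data points have unit norm. Their signs do not affect the affinity, so we use the distance $\rho(x,y)=\min\{\|x-y\|,\|x+y\|\}$.

For $\lambda>0$, put $\nu=(1-\lambda)/\lambda$ and $\alpha=\gamma/\lambda$. Dividing the objective in (1) by $\lambda$ gives
$$\|c\|_1+\frac\nu2\|c\|_2^2+\frac\alpha2\|x_j-Xc\|_2^2.\tag{2}$$
Zero is a solution when $\alpha\le1$, so we fix $\alpha>1$ and write $\tau=1-1/\alpha$.

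In this scaling the *oracle point* of [1] is $\delta_j=\alpha(x_j-Xc_j)$. The *oracle region* consists of the unit vectors $y$ with $|\langle y,\delta_j\rangle|>1$. For $i\ne j$, optimality means
$$\langle x_i,\delta_j\rangle=\operatorname{sgn}(c_{ij})+\nu c_{ij}\ \text{ if }c_{ij}\ne0,\qquad|\langle x_i,\delta_j\rangle|\le1\ \text{ otherwise}.\tag{3}$$

**Definition 2.1 (Depth).** The depth of $x_j$ in its own oracle region is $\xi_j=\langle x_j,\delta_j\rangle-1$.

**Theorem 2.1.** *For every dataset and every $\nu\ge0$,*
$$\tau\xi_j=\big(\|c_j\|_1-\langle x_j,Xc_j\rangle\big)+\nu\|c_j\|_2^2+\tfrac1\alpha\|\delta_j-x_j\|^2,\tag{4}$$
*and all three terms are nonnegative. Moreover:*

*(a) $\big|\|c_j\|_1-\tau\big|\le\xi_j$. If $M\ge1$ other points lie within distance $r$ of $x_j$, then $\xi_j\le\alpha r^2+\nu/M$.*

*(b) $\nu|c_{ij}|\le2\alpha\xi_j$ for all $i$, and $c_{ij}=0$ if $\rho(x_i,x_j)>3\sqrt{\alpha\xi_j}$.*

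*(c) $\nu|c_{ij}|\ge\xi_j/2$ if $i\ne j$ and $\rho(x_i,x_j)\le\frac14\sqrt{\xi_j/\alpha}$.*

Thus the oracle region lies between two balls about $\pm x_j$, both with radius of order $\sqrt{\xi_j}$. The outer ball limits false connections, and the inner ball guarantees true ones.

In a well-sampled subspace of dimension $d$, the count $M$ is of order $Nr^{d-1}$. Balancing the two terms in (a) gives the radius $(\nu/N)^{1/(d+1)}$. This exponent drives the results below.

## 3. EnSC on Intersecting Subspaces

Let $S_1,\dots,S_L$ be distinct subspaces with dimensions $d_\ell\ge2$ and unit spheres $\Sigma_\ell$. Let $I_\ell$ index the points belonging to $S_\ell$. For $0<\lambda<1$, define
$$\omega=\frac\nu N,\qquad h_\ell=\omega^{1/(d_\ell+1)},\qquad n_\ell=Nh_\ell^{d_\ell-1}=\frac{\nu}{h_\ell^2}.$$

**Definition 3.1 (Regular Data).** The data are $(\kappa,\varepsilon)$-regular if, for every $\ell$:

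- each $x_j$ with $j\in I_\ell$ is within $\varepsilon h_\ell$ of $\Sigma_\ell$;
- for all $p\in\Sigma_\ell$ and $\varepsilon h_\ell\le r\le1$, the number of $j\in I_\ell$ with $\rho(x_j,p)\le r$ lies between $Nr^{d_\ell-1}/\kappa$ and $\kappa Nr^{d_\ell-1}$.

The main example is the *random model*. Its points are drawn independently from a fixed mixture, with positive weights, of densities on the $\Sigma_\ell$ that are bounded above and away from zero. Suppose $n_\ell/\log N\to\infty$, as happens for every fixed $\lambda\in(0,1)$. Chernoff's inequality, applied over a net of centers and dyadic radii, then gives regularity for every fixed $\varepsilon$ with probability tending to one. Here $\kappa$ depends only on the mixture. The same holds after an adversary moves each point by $o(h_\ell)$.

**Standing assumption.** The data are $(\kappa,\varepsilon)$-regular, and $\varepsilon$ and $\omega$ are sufficiently small. This threshold, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the subspaces, $\alpha$ and $\kappa$.

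We use normalized spectral clustering [12]. Let $W_{ij}=|c_{ij}|+|c_{ji}|$, and let $D$ be the diagonal matrix of degrees. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $(D-W)\phi=\mu D\phi$. The first $L$ eigenvectors form a matrix $Y$ with $Y^\top DY=NI$. Its rows $y_j\in\mathbb R^L$ are the *spectral embedding*, and $k$-means divides them into $L$ groups.

### 3.1. False connections vs. connectivity

Call a pair $k\ne\ell$ *intersecting* if $S_k\cap S_\ell\ne\{0\}$. Define
$$m_{k\ell}=\max(d_k,d_\ell)-\dim(S_k\cap S_\ell),\qquad\beta_{k\ell}=\frac{m_{k\ell}}{\max(d_k,d_\ell)+1},\qquad\beta_0=\frac2{d_{\min}+1}.$$
The exponent $\beta_{k\ell}$ controls the false connections.

**Proposition 3.1.** *All degrees are $\asymp1$. The total affinity between $I_k$ and $I_\ell$ is $\lesssim N\omega^{\beta_{k\ell}}$ for an intersecting pair, and zero otherwise. If any pair intersects, the affinity is not subspace preserving.*

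The exponent $\beta_0$ controls the cost of cutting through a cluster.

**Theorem 3.1.** *If every $m_{k\ell}\ge2$, then $\mu_{L+1}\gtrsim\omega^{\beta_0}$.*

This does not follow by treating each subspace separately. Near a subspace of lower dimension, points put almost all their weight on that subspace, and their connections within their own cluster are lost.

### 3.2. Conditions for correct clustering

Call an intersecting pair *critical* if $d_k=d_\ell=d_{\min}$ and $m_{k\ell}=2$.

**Theorem 3.2.** *Suppose every intersecting pair either satisfies $\beta_{k\ell}>\beta_0$ or is critical. Summing over intersecting pairs, put*
$$\eta=\sum_{\text{noncritical}}\omega^{\beta_{k\ell}-\beta_0}+\sum_{\text{critical}}\frac1{\log(1/\omega)}.$$
*Then $\mu_L/\mu_{L+1}\lesssim\eta$, and there are orthogonal vectors $z_1,\dots,z_L$ of length $\asymp1$ with*
$$\frac1N\sum_\ell\sum_{j\in I_\ell}\|y_j-z_\ell\|^2\lesssim\eta.\tag{5}$$
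*Any constant-factor approximate solution of $k$-means misclassifies a fraction $O(\eta)$ of the points.*

For fixed $\lambda$ we have $\omega\asymp1/N$, so the error tends to zero in the random model. Alternatively, taking $\nu$ proportional to $N$ keeps $\omega$ fixed. The theorem then tolerates a noise level that does not shrink with $N$.

The next result shows that the threshold is sharp.

**Theorem 3.3.** *Suppose no subspace contains another, and some intersecting pair has $\beta_{k\ell}<\beta_0$. Consider any sequence of regular datasets with $\omega\to0$.*

*(a) There are two clusters whose distance in the spectral embedding tends to zero, even after any $o(N)$ points are discarded. In particular, (5) cannot hold with a right side tending to zero.*

*(b) If also every $m_{k\ell}\ge2$, the fraction of points misclassified by an optimal $k$-means solution has positive lower limit.*

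For equal dimensions, the two theorems cover every case.

**Corollary 3.1.** *Consider the random model with subspaces of equal dimension $d$, and fix $0<\lambda<1$ and $\gamma>\lambda$. The embedding converges in probability to one point per subspace, in the sense of (5), if and only if $\dim(S_k\cap S_\ell)\le d-2$ for all $k\ne\ell$.*

Angles affect only the constants in these results. With exact self-expression, even that dependence can disappear.

**Theorem 3.4.** *Suppose the subspaces have dimension $d$ and contain a common subspace $T$ with $\dim T\le d-2$. Suppose the spaces $S_\ell\cap T^\perp$ are independent and the data lie exactly on the subspaces. Replace the last term of (2) by the constraint $x_j=Xc$. Then Theorem 3.2 holds with all constants and thresholds depending only on $d$, $L$ and $\kappa$.*

This covers any two subspaces of equal dimension whose intersection has codimension at least two, however small their nonzero principal angles are.

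## 4. Examples

### 4.1. Two subspaces

The table applies the criterion to the random model with fixed $\lambda\in(0,1)$.

| Dimensions | Intersection | $\beta_{12}$ | $\beta_0$ | Outcome |
|---|---|---|---|---|
| 4, 4 | 1 | 3/5 | 2/5 | error $O(N^{-1/5})$ |
| 4, 4 | 2 | 2/5 | 2/5 | error $O(1/\log N)$ |
| 4, 4 | 3 | 1/5 | 2/5 | embedded clusters touch |
| 2, 4 | 1 | 3/5 | 2/3 | error bounded away from zero |
| 2, 6 | 1 | 5/7 | 2/3 | error $O(N^{-1/21})$ |

The criterion involves the whole arrangement. Adding a plane to the first example raises $\beta_0$ to $2/3$. Clustering then fails, even if the plane is orthogonal to both subspaces.

### 4.2. The mixture and its endpoints

**Theorem 4.1.**

*(a) Let $\lambda=1$ and fix $\gamma>1$. In any random model, for every $\epsilon>0$ there is $c>0$ with the following property. For large $N$, with probability at least $1-\epsilon$, the affinity graph has at least $cN$ components of size two.*

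*(b) There are three planes in $\mathbb R^4$, meeting pairwise only at the origin, and a constant $c>0$ with the following property. For uniform data, $\lambda=0$ and any $\gamma=\gamma_N\in(0,\infty]$, optimal $k$-means misclassifies at least $cN$ points with probability tending to one.*

On these three planes, LSR makes a constant fraction of errors. The SSC Laplacian has a null space of dimension proportional to $N$, so a valid spectral embedding can vanish on all but $2L$ points. In contrast, $\eta=0$ here. EnSC is therefore exact with probability tending to one, for every fixed $0<\lambda<1$ and $\gamma>\lambda$.

## 5. Conclusion

On large datasets, EnSC succeeds when the weight of its false connections is small compared with the spectral gap of its lowest-dimensional cluster. Dimensions alone determine this comparison. Intersections of codimension two between subspaces of the lowest dimension are also harmless.

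The results have three limits. The case $\min\beta_{k\ell}=\beta_0$ is not decided when a noncritical pair attains the minimum. The constants may grow exponentially with the subspace dimensions. Theorem 4.1(a) concerns fixed $\gamma$ and makes no claim about equality-constrained SSC.

# Appendices

Appendix A proves Theorem 2.1. Appendices B and C describe the affinity graph and establish its spectral gap. Appendices D and E prove the two directions of the criterion. Appendix F treats the endpoints, and Appendix G credits related techniques.

## A. Proof of the Geometric Properties of the Oracle Region

We drop the index $j$. Put $w=\delta-x$, so that $\langle x,w\rangle=\xi$ and $Xc=\tau x-w/\alpha$. For any coefficient vector $c'$, let $\sigma(c')=\|c'\|_1-\langle x,Xc'\rangle\ge0$.

Multiplying (3) by $c_i$ and summing gives $\langle Xc,w\rangle=\sigma(c)+\nu\|c\|^2$. The left side equals $\tau\xi-\|w\|^2/\alpha$, which proves (4). Since $\|c\|_1=\sigma(c)+\tau-\xi/\alpha$, the first claim of (a) follows.

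By completing the square, the objective (2) at $c'$ equals $1-\frac1{2\alpha}+\Phi(c')$, where
$$\Phi(c')=\sigma(c')+\frac\nu2\|c'\|^2+\frac\alpha2\|\tau x-Xc'\|^2 .$$
Hence (4) gives $\tau\xi\le2\Phi(c)\le2\Phi(c')$. Give each of the $M$ nearby points the coefficient $\pm\tau/M$, with the sign that brings it close to $x$. Then $2\Phi(c')\le\tau r^2+\nu\tau^2/M+\alpha\tau^2r^2$. As $1+\alpha\tau=\alpha$, this completes (a).

For a unit vector $y$ with $\|y-x\|=s$,
$$\langle y,\delta\rangle-1=\xi-s^2/2+\langle y-x,w\rangle.\tag{A.1}$$
By (4), $\|w\|\le\sqrt{\alpha\xi}$. The expression (A.1) is therefore at most $2\alpha\xi$. It is negative for $s>3\sqrt{\alpha\xi}$, and at least $\xi/2$ for $s\le\frac14\sqrt{\xi/\alpha}$. Taking $y=\pm x_i$ in (3) proves (b) and (c). ∎

## B. Structure of the Affinity Graph

Write $h=\min_\ell h_\ell$, so that $h^2=\omega^{\beta_0}$. We use three elementary facts.

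- **(F1)** A ball of radius $O(h_\ell)$ contains $O(n_\ell)$ points from subspaces of dimension at least $d_\ell$. Indeed, $d_k\ge d_\ell$ implies $h_k\ge h_\ell$ and $n_k\le n_\ell$.
- **(F2)** If $T\subset S_\ell$ has codimension $m$ and $r\ge h_\ell$, then $O(Nr^m)$ points of $I_\ell$ lie within $r$ of $T$. To see this, cover the unit sphere of $T$ by balls of radius $r$.
- **(F3)** For every $y$, $\operatorname{dist}(y,S_k\cap S_\ell)\lesssim\operatorname{dist}(y,S_k)+\operatorname{dist}(y,S_\ell)$. Both sides are seminorms with the same kernel.

**Lemma B.1.** *There are constants $K\ge1$ and $0<a<1$ such that, with $r_\ell=ah_\ell$, each $j\in I_\ell$ satisfies the following.*

*(i) $\|c_j\|_1\asymp1$ and $|c_{ij}|\lesssim1/n_\ell$. Also $c_{ij}=0$ unless $\rho(x_i,x_j)\le Kh_\ell$.*

*(ii) The index $j$ can be classified as deep or shallow. If it is deep, then $|c_{ij}|\gtrsim1/n_\ell$ for all $i\ne j$ within distance $3r_\ell$. If it is shallow, its total absolute weight on subspaces of dimension less than $d_\ell$ is $\gtrsim1$.*

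*(iii) It is deep if $x_j$ is farther than $2Kh_\ell$ from every subspace of lower dimension. It is shallow if $x_j$ is within $r_\ell$ of the unit sphere of such a subspace.*

*Proof.* Regularity at radius $\varepsilon h_\ell$ forces $n_\ell\ge1/(\kappa\varepsilon)$. Hence $\gtrsim n_\ell$ points other than $x_j$ lie within $2h_\ell$ of it. Theorem 2.1 gives $\xi_j\lesssim h_\ell^2$, and then (i).

Call $j$ deep if $\xi_j\ge c_0h_\ell^2$, and shallow otherwise. Suppose $j$ is shallow. By (i), (F1) and (4), its weight on subspaces of dimension at least $d_\ell$ is
$$\lesssim\sqrt{n_\ell}\,\|c_j\|_2\le\sqrt{n_\ell\xi_j/\nu}\le\sqrt{c_0}.$$
Choose $c_0$ so that this weight is at most $\tau/4$. The remaining weight is then at least $\tau/2$. For deep $j$, use Theorem 2.1(c) with $a=\frac1{12}\sqrt{c_0/\alpha}$. This proves (ii).

The first part of (iii) follows from (i) and (ii). If $x_j$ is within $r_\ell$ of $\Sigma_k$ and $d_k<d_\ell$, Theorem 2.1(a) gives $\xi_j\le\alpha(r_\ell+h_k)^2+O(h_k^2)$. This is less than $c_0h_\ell^2$ because $h_k/h_\ell$ is small. ∎

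**Lemma B.2.** *Among intersecting pairs with $d_k\le d_\ell$, choose one that minimizes $\beta_{k\ell}$, and then minimizes $d_k$. There is a unit vector $q_0\in S_k\cap S_\ell$ such that every other subspace containing $q_0$ has dimension at least $d_\ell$.*

*Proof.* Put $T=S_k\cap S_\ell$. A finite union of proper subspaces cannot cover $T$, so some unit vector $q_0\in T$ belongs only to subspaces containing $T$. Suppose a third such subspace $S_g$ has $d_g<d_\ell$.

If $d_k<d_\ell$, then $\beta_{kg}<\beta_{k\ell}$, because $(d-t)/(d+1)$ increases with $d$ and decreases with $t$. If $d_k=d_\ell$, then $\beta_{g\ell}\le\beta_{k\ell}$ and $d_g<d_k$. Both cases contradict the choice of the pair. ∎

### B.1. Proof of Proposition 3.1

By Lemma B.1(i) and (F1), each point sends weight $\asymp1$ and receives weight $O(1)$ from each cluster. Thus all degrees are $\asymp1$.

Let $d_k\le d_\ell$. An edge between $I_k$ and $I_\ell$ has length at most $Kh_\ell$. By (F3), its endpoints lie within $O(h_\ell)$ of $S_k\cap S_\ell$. This is impossible if the intersection is $\{0\}$. Otherwise (F2) leaves $O(Nh_\ell^{m_{k\ell}})=O(N\omega^{\beta_{k\ell}})$ possible endpoints in $I_\ell$, each of bounded degree.

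Finally, take the pair of Lemma B.2 and an index $j\in I_\ell$ within $r_\ell$ of $q_0$. If $d_k<d_\ell$, then $j$ is shallow. If $d_k=d_\ell$, then $j$ is deep and is joined to the points of $I_k$ within $r_\ell$ of $q_0$. Either way it has a false connection. ∎

## C. Proof of the Spectral Gap

For $\phi\in\mathbb R^N$, define
$$e_j=\sum_i|c_{ij}|(\phi_i-\phi_j)^2,\qquad E(\phi)=\sum_je_j=\phi^\top(D-W)\phi.$$
Integrals over spheres use the uniform probability measure.

### C.1. Local estimates

For $p\in\Sigma_\ell$, let $B_\ell(p)=\{j\in I_\ell:\rho(x_j,p)\le r_\ell\}$. This set has $\asymp n_\ell$ elements. Each $j\in I_\ell$ belongs to it for a set of $p$ of measure $\asymp n_\ell/N$. Hence, for $g_j\ge0$,
$$\sum_{j\in I_\ell}g_j\asymp\frac N{n_\ell}\int\sum_{j\in B_\ell(p)}g_j\,dp.\tag{C.1}$$

Let $u_\ell(p)$ be the weighted average of $\phi_j$ over $j\in I_\ell$, with weights $(1-\rho(x_j,p)/r_\ell)_+$. The weights are $r_\ell^{-1}$-Lipschitz and their sum is $\asymp n_\ell$. Write $|\nabla u_\ell|$ for the local Lipschitz constant. By Cauchy–Schwarz, for every real $b$,
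$$\sum_{j\in B_\ell(p)}(\phi_j-u_\ell(p))^2+n_\ell h_\ell^2|\nabla u_\ell(p)|^2\lesssim\sum_{j\in B_\ell(p)}(\phi_j-b)^2.$$

Let $\Omega_\ell$ be the set of $p$ for which every index in $B_\ell(p)$ is deep. For such $p$, all pairs in $B_\ell(p)$ are joined with weight $\gtrsim1/n_\ell$. Taking $b$ to be the mean over $B_\ell(p)$ gives
$$\sum_{j\in B_\ell(p)}(\phi_j-u_\ell(p))^2+n_\ell h_\ell^2|\nabla u_\ell(p)|^2\lesssim\sum_{j\in B_\ell(p)}e_j\qquad(p\in\Omega_\ell).\tag{C.2}$$
In particular,
$$\int_{\Omega_\ell}|\nabla u_\ell|^2\lesssim\frac{E(\phi)}{Nh_\ell^2}.\tag{C.3}$$

Two further estimates handle points outside $\Omega_\ell$. First, if $\rho(p,p')\le r_\ell$ and $j\in B_\ell(p)$ is deep, then
$$\phi_j^2\lesssim e_j+\frac1{n_\ell}\sum_{i\in B_\ell(p')}\phi_i^2.$$
Sum over these $j$, add the shallow ones, and iterate a bounded number of times along a geodesic. For each constant $K'$ and all $p,q\in\Sigma_\ell$ with $\rho(p,q)\le K'h_\ell$, this yields
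$$\sum_{B_\ell(p)}\phi_j^2\lesssim_{K'}\sum_{B_\ell(q)}\phi_j^2+\sum_{\substack{j\in I_\ell\\\rho(x_j,q)\le(K'+1)h_\ell}}\big(e_j+\phi_j^2\,\mathbf 1_{j\text{ shallow}}\big).\tag{C.4}$$

Second, let $J\subset I_\ell$ consist of shallow indices. Put $w_i=\sum_{j\in J}|c_{ij}|$ for $i$ in subspaces of lower dimension, and $w_i=0$ otherwise. Multiply $\phi_j^2\le2(\phi_j-\phi_i)^2+2\phi_i^2$ by $|c_{ij}|$, and sum over these $i$ and over $j\in J$. Lemma B.1 gives
$$\sum_J\phi_j^2\lesssim\sum_Je_j+\sum_iw_i\phi_i^2,\qquad w_i\lesssim1,\qquad\sum_iw_i\lesssim|J|.\tag{C.5}$$

Both (C.4) and (C.5) also apply to $\phi-b$ for a constant $b$.

### C.2. Proof of Theorem 3.1

Fix $\ell$, and let $T$ range over the intersections $S_k\cap S_\ell$ with $d_k<d_\ell$. Each has codimension at least two in $S_\ell$. By Lemma B.1(iii) and (F3), there is a constant $K_1$ such that $p\in\Omega_\ell$ whenever $p$ is at least $K_1h_\ell$ from every $T$.

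Let $G\subset\Sigma_\ell$ be the set of points at least $K_2h_\ell$ from every $T$, where $K_2\ge4K_1$ is a large constant. For small $\omega$, its measure is at least $1/2$.

*Most great circles through a point of $G$ stay in $\Omega_\ell$.* There is nothing to prove if no $T$ exists, so assume $d_\ell\ge3$. Fix $p\in G$ and $T$, and put $r=\operatorname{dist}(p,T)$. Choose orthonormal $f_1,f_2\in S_\ell\cap T^\perp$ with $\langle p,f_1\rangle=r$ and $\langle p,f_2\rangle=0$. Let $v$ be a uniform unit tangent vector at $p$.

Suppose $p\cos s+v\sin s$ is within $K_1h_\ell\le r/4$ of $T$. Its $f_1$-coordinate forces $|\sin s|\ge r/4$. Its $f_2$-coordinate then forces $|\langle v,f_2\rangle|\le4K_1/K_2$, an event of probability $O(K_1/K_2)$. For large $K_2$, the circle therefore lies in $\Omega_\ell$ with probability at least $9/10$.

*A Poincaré inequality on $G$.* Let $g(p,q)$ be the average of $|\nabla u_\ell|^2\mathbf 1_{\Omega_\ell}$ on the great circle through $p$ and $q$. If that circle lies in $\Omega_\ell$, then $(u_\ell(p)-u_\ell(q))^2\lesssim g(p,q)$.

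For $p,p'\in G$, a set of $q$ of measure at least $4/5$ works for both. Thus
$$(u_\ell(p)-u_\ell(p'))^2\lesssim\int\big(g(p,q)+g(p',q)\big)\,dq.$$
Rotation invariance gives $\iint g=\int_{\Omega_\ell}|\nabla u_\ell|^2$. Let $b_\ell$ be the mean of $u_\ell$ on $G$. By (C.3), $\int_G(u_\ell-b_\ell)^2\lesssim E(\phi)/(Nh_\ell^2)$. Combining this with (C.1) and (C.2),
$$\frac N{n_\ell}\int_G\sum_{B_\ell(q)}(\phi_j-b_\ell)^2\,dq\lesssim\frac{E(\phi)}{h_\ell^2}.$$

*Extension to the whole cluster.* Choose $K'$ so large that $G$ contains at least half of every ball of radius $K'h_\ell$ in $\Sigma_\ell$. This is possible because each excluded tube occupies a fraction $O(K_2/K')$ of such a ball.

Apply (C.4) to $\phi-b_\ell$, average over $q\in G$ within $K'h_\ell$ of $p$, and integrate over $p$. Using (C.1), and then (C.5) for all shallow indices in $I_\ell$, we obtain
$$\sum_{j\in I_\ell}(\phi_j-b_\ell)^2\lesssim\frac{E(\phi)}{h_\ell^2}+\sum_iw_i(\phi_i-b_\ell)^2.\tag{C.6}$$
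The weights are $O(1)$ and are supported on subspaces of lower dimension. By (F2), their sum is $O(Nh_\ell)$.

Now impose the $L$ linear conditions $b_1=\dots=b_L=0$. Induction on dimension in (C.6) gives $\|\phi\|_2^2\lesssim E(\phi)/h^2$. Degrees are bounded, so the Courant–Fischer theorem yields $\mu_{L+1}\gtrsim h^2$. ∎

## D. Proof of the Correctness of EnSC

### D.1. Proof of Theorem 3.2

We approximate each cluster indicator by a vector of low energy. For a large constant $K_3$, put
$$\chi(s)=\min\left\{1,\ \frac{2\log_+\!\big(s/(K_3h)\big)}{\log(1/h)}\right\}.$$
Define $\psi^\ell$ to be zero outside $I_\ell$. For $j\in I_\ell$, let $\psi_j^\ell$ be the minimum of $\chi(\operatorname{dist}(x_j,S_k\cap S_\ell))$ over critical pairs $(k,\ell)$, or $1$ if there are none.

Three kinds of edges contribute to $E(\psi^\ell)$.

- Edges between a critical pair have both endpoints within $K_3h$ of the intersection. They contribute zero.
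- Edges between a noncritical intersecting pair contribute $O(N\omega^{\beta_{k\ell}})$, by Proposition 3.1.
- Edges inside $I_\ell$ matter only if $\ell$ is in a critical pair, in which case they have length $O(h)$. At distance $s$ from the intersection, $\chi$ changes along such an edge by $O\big(h/((s+h)\log(1/h))\big)$. By (F2) with $m=2$, each dyadic range of $s$ contributes $O(Nh^2/\log^2(1/h))$. There are $O(\log(1/h))$ ranges.

Hence $E(\psi^\ell)\lesssim Nh^2\eta$. The vector $\psi^\ell$ differs from $\mathbf 1_{I_\ell}$ only within $K_3\sqrt h$ of a critical intersection. By (F2), this affects $O(N\eta)$ points. The $\psi^\ell$ have disjoint supports and squared norms $\asymp N$, so $\mu_L\lesssim h^2\eta$.

The hypothesis implies that every $m_{k\ell}\ge2$, so Theorem 3.1 applies. In the norm $(\phi^\top D\phi)^{1/2}$, the squared distance from $\psi^\ell$ to the column space of $Y$ is at most $E(\psi^\ell)/\mu_{L+1}\lesssim N\eta$. The same bound follows for $\mathbf 1_{I_\ell}$. These $L$ indicators are orthogonal, with squared norms $\asymp N$. Aligning the two orthonormal bases by an orthogonal matrix gives (5).

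By (5), an approximate $k$-means solution has cost $O(N\eta)$. If $\hat z_j$ is the center assigned to $j$, then $\sum_\ell\sum_{j\in I_\ell}\|\hat z_j-z_\ell\|^2\lesssim N\eta$. Take disjoint balls of constant radius about the $z_\ell$. For all but $O(N\eta)$ indices, $\hat z_j$ is in the correct ball. For small $\eta$, each ball thus contains exactly one of the $L$ centers, and those indices are correctly classified. ∎

### D.2. Proof of Theorem 3.4

Put $U_\ell=S_\ell\cap T^\perp$. By independence, there is an injective linear map that fixes $T$ and sends the $U_\ell$ isometrically to spaces orthogonal to $T$ and to each other. It preserves regularity and every linear relation among the data. It therefore leaves the coefficients unchanged.

We may thus assume the $U_\ell$ are orthogonal, so the arrangement depends only on $d$, $\dim T$ and $L$. It remains to prove Lemma B.1(i), and the deep property for neighbors in the same subspace. These are the only properties of the coefficients used in proving Theorem 3.2 for equal dimensions.

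Fix $x=x_j\in S_\ell$, and write $n=\nu/h^2$. Let $\delta$ be a Lagrange multiplier, which satisfies (3), and put $\xi=\langle x,\delta\rangle-1$. Since $x=Xc$, we have $\|c\|_1\ge1$ and
$$\xi=(\|c\|_1-1)+\nu\|c\|^2.$$

Let $P_k$ be the projection onto $S_k$, and set $s=\max_k\|P_k\delta\|-1\ge\xi$. If $s\ge2h^2$, the $\gtrsim n$ points within $h$ of the maximizing direction have $\nu|c_i|\ge s/2$. Then $s\ge\nu\|c\|^2\gtrsim s^2/h^2$. So $s\lesssim h^2$ in all cases. It follows that $\|c\|_1\asymp1$, $|c_i|\lesssim1/n$ and $\|P_\ell\delta-x\|\lesssim h$.

Suppose $c$ is nonzero on $I_k$ for some $k\ne\ell$. Projecting the constraint gives $\sum_{i\in I_k}c_iP_{U_k}x_i=0$. Some $i\in I_k$ with $c_i\ne0$ therefore has $\operatorname{sgn}(c_i)\langle x_i,P_{U_k}\delta\rangle\le0$. By (3), $\|P_T\delta\|>1$. Hence $P_{U_k}\delta$ and $P_{U_\ell}\delta$ have norm $O(h)$, and $\|P_k\delta-x\|\lesssim h$.

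A unit vector $y\in S_k$ with $\langle y,\delta\rangle\ge1$ satisfies $\|y-P_k\delta\|^2\le\|P_k\delta\|^2-1\lesssim h^2$. Thus all neighbors of $x$, in any subspace, are within $O(h)$. This proves (i).

There are now only $O(n)$ nonzero coefficients, so $\xi\ge\nu\|c\|^2\gtrsim\nu/n=h^2$. Equation (A.1), applied within $S_\ell$ with $w=P_\ell\delta-x$, gives the deep property for a small constant $a$. ∎

## E. Proof of the Converse

### E.1. Proof of Theorem 3.3(a)

A subspace of minimal dimension is contained in no other. Its sphere therefore carries $L$ fixed, even, Lipschitz bump functions, with disjoint supports away from the other subspaces. Their values at the data have energy $O(Nh^2)$ and squared norm $\asymp N$. Hence $\mu_L\lesssim h^2$, and each column of $Y$ has energy $O(Nh^2)$.

Take $k,\ell,q_0$ from Lemma B.2. Suppose that, along a subsequence, removing $o(N)$ points leaves the two embedded clusters at distance at least $s_*>0$. Let $\phi_j$ be the distance from $y_j$ to the remaining part of cluster $k$, divided by $s_*$ and capped at $1$. Then
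$$E(\phi)=O(Nh^2),\qquad u_k\to0\text{ in }L^2(\Sigma_k),\qquad u_\ell\to1\text{ in }L^2(\Sigma_\ell),\tag{E.1}$$
where the limits follow from (C.1). We show that this is impossible. Constants below may depend on $s_*$.

Write $T=S_k\cap S_\ell$, $t=\dim T$, $m=d_\ell-t$, $m'=d_k-t\ge1$ and $H=h_\ell$. Work in a small fixed neighborhood of $\pm q_0$. By Lemmas B.1 and B.2, all points of $I_k$ there are deep. So are the points of $I_\ell$ farther than $O(H)$ from $T$. Shallow points there send weight $\gtrsim1$ to $I_k$.

Let $q$ be uniform in a smaller neighborhood of $q_0$ in the sphere of $T$, with $q=q_0$ if $t=1$. Let $E_q$ be the sum of $e_j$ over points within a sufficiently large constant multiple of $H$ from $q$. Then
$$\mathbb E\,\frac{E_q}{n_\ell}\lesssim\frac{H^{t-1}E(\phi)}{n_\ell}\lesssim\frac{h^2}{H^m}.\tag{E.2}$$

*Step 1: oscillation in $S_k$.* Let $p'\in\Sigma_k$ be within $O(H)$ of $q$. Along the geodesic between them, each index belongs to $B_k(\cdot)$ for a length $O(h_k)$. By (C.2) and Cauchy–Schwarz,
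$$(u_k(p')-u_k(q))^2\lesssim\frac{HE_q}{n_kh_k}=\frac{Hh_kE_q}{\nu}\le\frac{E_q}{n_\ell}.\tag{E.3}$$

*Step 2: crossing the intersection.* Put $b=u_k(q)$. We claim that $\sum_{B_\ell(p)}(\phi_j-b)^2\lesssim E_q$ for all $p\in\Sigma_\ell$ within $O(H)$ of $q$. By (C.4), it suffices to bound the sums over $B_\ell(q)$ and over the nearby shallow points.

If $d_k=d_\ell$, there are no nearby shallow points. Each $j\in B_\ell(q)$ is joined to all of $B_k(q)$ with weight $\gtrsim1/n_\ell$. Jensen's inequality gives $(\phi_j-b)^2\lesssim e_j$, as required.

If $d_k<d_\ell$, all of $B_\ell(q)$ is shallow. Apply (C.5) to the $O(n_\ell)$ nearby shallow points. Each receiving index $i$ is a deep point of $I_k$. If $p_i$ is its nearest point on $\Sigma_k$, then $(\phi_i-u_k(p_i))^2\lesssim e_i$. With (E.3), this gives
$$\sum_iw_i(\phi_i-b)^2\lesssim\sum_iw_i\Big(e_i+\frac{E_q}{n_\ell}\Big)\lesssim E_q.$$

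The claim follows in both cases. Consequently, for $p\in\Sigma_\ell$ and $p'\in\Sigma_k$ within $O(H)$ of $q$,
$$(u_\ell(p)-u_k(p'))^2\lesssim E_q/n_\ell.\tag{E.4}$$

*Step 3: leaving the intersection.* Choose uniform unit vectors $v\in S_\ell\cap T^\perp$ and $v'\in S_k\cap T^\perp$. Set
$$p(s)=q\cos s+v\sin s,\qquad p'(s)=q\cos s+v'\sin s.$$
Fix a small $R>0$. For a large constant multiple $s_0$ of $H$, these curves lie in $\Omega_\ell$ and $\Omega_k$ when $s_0\le s\le R$. In these coordinates, the sphere measures have densities $\asymp s^{m-1}$ and $\asymp s^{m'-1}$.

Use (E.4) at $s_0$, and weighted Cauchy–Schwarz along each curve. By (C.3) and (E.2), for $s_0\le s\le R$,
$$\mathbb E\big(u_\ell(p(s))-u_k(p'(s))\big)^2\lesssim\frac{h^2}{H^m}+\frac{h^2}{H^2}\int_H^Rr^{1-m}dr+\frac{h^2}{h_k^2}\int_H^Rr^{1-m'}dr.\tag{E.5}$$

Put $\zeta=h^2H^{-m}\log(1/H)$. Since $\beta_{k\ell}<\beta_0$, we have $\zeta\to0$. The three terms are bounded as follows.

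- The first is at most $\zeta$.
- The second is at most $R$ if $m=1$, and at most $\zeta$ otherwise.
- The third is at most $R$ if $m'=1$. Otherwise it is at most $h^2h_k^{-m'}\log(1/H)\le\zeta$, because $m'/(d_k+1)\le m/(d_\ell+1)$.

So (E.5) is $O(R)+o(1)$, with a constant independent of $R$. Average it over $s\in[R/2,R]$. For fixed $R$, the points $p(s)$ and $p'(s)$ then have bounded densities, so the left side tends to $1$ by (E.1). This is a contradiction for small $R$. ∎

### E.2. Proof of Theorem 3.3(b)

Call a sequence of embeddings *uniformly square integrable* if
$$\lim_{R\to\infty}\ \limsup\ \frac1N\sum_j\|y_j\|^2\mathbf 1_{\|y_j\|>R}=0.$$

**Lemma E.1.** *For such a sequence with degrees $\asymp1$, the centers of an optimal $k$-means solution are eventually separated by a positive constant. It depends only on $L$, the degree bounds and the tail bounds.*

*Proof.* Merging two groups whose centers are at distance $s$ raises the cost by at most $Ns^2$. The resulting $L-1$ groups have cost $\gtrsim N$, since the $L$ columns of $Y$ are orthogonal with respect to $D$.

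Subtracting group means preserves uniform square integrability, by Jensen's inequality. Hence, for some group and coordinate, the centered values $v_j$ satisfy $\sum|v_j|\gtrsim N$. Splitting that group by the sign of $v_j$ lowers the cost by at least $(\sum|v_j|)^2/N\gtrsim N$. Optimality forces $s\gtrsim1$. ∎

We verify the hypothesis for each column $\phi$ of $Y$. Suppose $d_g=d_{\min}$. Then $\Omega_g=\Sigma_g$, and (C.1) and (C.3) bound $u_g$ in the Sobolev space $H^1(\Sigma_g)$. By Rellich's theorem, these functions are precompact in $L^2$. Also, (C.1) and (C.2) give
$$\frac1N\sum_{j\in I_g}(|\phi_j|-R)_+^2\lesssim\int(|u_g|-R)_+^2+h^2.$$
Thus $\phi$ is uniformly square integrable on $I_g$.

For $d_g>d_{\min}$, use (C.6) and induction on dimension. The mean $b_g$ is bounded, and $E(\phi)/h_g^2=o(N)$. The weights are bounded and have sum $o(N)$, so the last term of (C.6) is also $o(N)$. Hence $\sum_{I_g}(\phi_j-b_g)^2=o(N)$, which completes the induction.

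The pair from part (a) has $m\ge2$ and $\beta_{k\ell}<\beta_0$, so $d_\ell>d_{\min}$. By the preceding paragraph, cluster $\ell$ concentrates in mean square at a point $z$, which may depend on $N$.

Suppose only $o(N)$ points are misclassified along a subsequence. The center of group $\ell$ is then within $o(1)$ of $z$. Discard the misclassified points, and $o(N)$ more so that the rest of cluster $\ell$ is within $o(1)$ of $z$. By (a), some correctly classified point of cluster $k$ is also within $o(1)$ of $z$. That point is at least as close to its own center as to the center of group $\ell$. The two centers are therefore within $o(1)$ of each other, contradicting Lemma E.1. ∎

## F. The Cases $\lambda=1$ and $\lambda=0$

### F.1. Proof of Theorem 4.1(a)

Here $\nu=0$ and $\alpha=\gamma$. By Theorem 2.1, a point uses only points within $3\gamma$ times its nearest-neighbor distance.

Let $S_1$ have maximal dimension, and put $e=d_1-1$ and $s=N^{-1/e}$. Fix $R>6\gamma+1$. Choose $\asymp_RN$ disjoint balls of radius $Rs$ in a region of $\Sigma_1$ at positive distance from the other subspaces.

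Call a ball *paired* if it contains exactly two points, both within $s$ of its center. This has probability bounded below in terms of $R$. Changing one sample changes the number of paired balls by at most two, so that number concentrates about its mean. The two points in a paired ball use only each other. They do use each other, since $\|c_j\|_1\to\tau$.

An outside point of $S_1$ at distance $r\ge Rs$ from the center can use the pair only if it has no neighbor within $r/(6\gamma)$. The part of this neighborhood outside the paired ball has measure $\gtrsim r^e$. Conditional on the ball being paired, the expected number of such points is therefore
$$\lesssim\int_R^\infty u^{e-1}\exp(-c'u^e)\,du,$$
with constants independent of $R$. This tends to zero as $R\to\infty$. With probability tending to one, points of other subspaces have nearest-neighbor distances uniformly $o(1)$ and cannot reach these balls.

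Choose $R$ large. Markov's inequality then shows that, with probability at least $1-\epsilon$, half of the paired balls are components. ∎

### F.2. Proof of Theorem 4.1(b)

In $\mathbb R^2\times\mathbb R^2$, take
$$S_1=\{(v,0)\},\qquad S_2=\{(v\cos\theta,v\sin\theta)\},\qquad S_3=\{(0,v)\},$$
with equal weights and a small fixed $\theta>0$. Constants below do not depend on $\theta$ or $\gamma_N$, and $o(1)$ is in probability.

The LSR coefficients are $c_{ij}=x_i^\top(I/\gamma+X_{-j}X_{-j}^\top)^{-1}x_j$, where $X_{-j}$ omits column $j$. Uniformly in $j$, we have $X_{-j}X_{-j}^\top/N\to(I+P_2)/6$. Rescaling $W$ does not affect the clustering, so we may write
$$NW_{ij}=|x_i^\top(I-b_NP_2)x_j|+o(1)\qquad(i\ne j),$$
with $0\le b_N\le1/2$. All degrees are then $\asymp1$.

On $S_3$, this kernel is the absolute cosine of the angle, up to $O(\theta)$. Between $S_3$ and the other planes, it is $O(\theta)$. On the circle, the normalized kernel $|\cos|$ has eigenvalues $1,\frac13,\frac13$ on the functions $1,\cos2\vartheta,\sin2\vartheta$. Using these three functions on $I_3$ shows that $1-\mu_3\ge1/4$ for small $\theta$ and large $N$.

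Each column of $Y$ satisfies $\phi=(1-\mu)^{-1}D^{-1}W\phi$. It follows that
$$\|y_j\|\lesssim1,\qquad\|y_i-y_j\|\lesssim\rho(x_i,x_j)+o(1).$$
The means of the embedded clusters $1$ and $2$ thus differ by $O(\theta)+o(1)$. If at most $cN$ points were misclassified, two $k$-means centers would be within $O(\theta+c)+o(1)$. For small $\theta$ and $c$, this contradicts Lemma E.1. ∎

## G. Relation with Prior Work

The oracle point and oracle region are due to [1], which also bounds the size of the region from above. Radii with the exponent $1/(d+1)$ arise similarly in quadratically regularized optimal transport [13].

Outside self-expression, the closest works are [10, 11]. They study graph Laplacians on intersecting manifolds for prescribed neighborhood graphs. Comparing connections within and between clusters is a central idea of [10], and the special role of codimension two comes from the classical theory of capacity. Interpolating graph functions by local averages follows [14], and the passage from (5) to a $k$-means error bound is standard [15].

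The new elements here are the depth identity, the treatment of points captured by a lower-dimensional subspace, the threshold $\beta_{k\ell}=\beta_0$ with its converse, and the separation of the elastic net from both endpoints. We know of no published criterion of this kind for a self-expressive method.
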